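# Lifting Weak Learners by Agnostic Boosting: Polynomial Threshold Functions in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distribution-specific agnostic boosting (Feldman, 2010; Kalai and Kanade, 2009) turns a weak learner for a class into a strong learner for the same class. We ask whether it can also produce a learner for a richer class. We show that it can, given membership queries and a product distribution. Running Feldman's update on random restrictions of the target converts a weak agnostic learner for polynomial phases of degree $d-1$ into one for degree $d$, at polynomial cost. The recursion starts from the trivial learner for constants.

As a result, for every fixed $d$, polynomial threshold functions of degree $d$ with arbitrary weights are agnostically learnable with membership queries in time $\mathrm{poly}(n,1/\epsilon)$ over every product distribution on $\mathbb R^n$. Majorities and intersections of polynomially many such functions are PAC learnable in polynomial time in the same setting.

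The method also gives a computational inverse theorem for all Gowers norms, with polynomial bounds, on every finite abelian group $G$. A bounded function with $U^{d+1}$ norm at least $\epsilon$ has correlation $\mathrm{poly}(\epsilon)$ with a circuit that can be found in time $\mathrm{poly}(\log|G|,1/\epsilon)$.

## 1 Introduction

An agnostic learner for a class $C$ receives arbitrarily labeled data and has to predict almost as well as the best function in $C$. Feldman [10] and Kalai and Kanade [22] proved that, over any fixed distribution, it suffices to recover a polynomial fraction of that function's advantage. Their boosting algorithms change the labels and leave the distribution of the points alone.

Such a theorem needs a weak learner as input, and efficient weak agnostic learners are scarce. The two main applications in [10] are agnostic learning of decision trees [14] and PAC learning of DNF [21]. Both import the same weak learner, the Goldreich–Levin algorithm [13], and so both depend on correlation with parities. This excludes even the sign of a quadratic polynomial, apart from what its low-degree approximations provide, and their degree grows as the error shrinks.

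Two features of Feldman's algorithm suggest that it might do more. It never inspects the form of the weak hypotheses. Also, since it only relabels, it can be run on any restriction of the target, and the residual labels can be multiplied by any function that has already been learned. This leads to our question: *can distribution-specific boosting build the weak learner that it needs?*

### 1.1 Our Results

We show that it can. Let $\Sigma$ be an alphabet of size $k\ge2$. Let $C=(C_n)_{n\ge0}$, where $C_n$ is a set of functions from $\Sigma^n$ to $[-1,1]$. We call $C$ a *family* if it contains the constants in $[-1,1]$ and is closed under negation and under appending an irrelevant variable.

The *lift* $C^+$ consists of the functions $c(x)=v\cdot\omega(x)$ on $\Sigma^n$ with the following properties. The vector $v$ and all the vectors $\omega(x)$ lie in the unit ball of a Euclidean space of any finite dimension. For every $0\le i\le n$ and all suffixes $z,z'\in\Sigma^{n-i}$,

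$$\text{the function } x\mapsto\omega(x,z)\cdot\omega(x,z')\text{ on }\Sigma^i\text{ belongs to }C_i. \tag{1}$$

The guiding example is $\omega=(\cos q,\sin q)$ for a real polynomial $q$ of degree $d$. The function in (1) is then $\cos(q(x,z)-q(x,z'))$, and the difference has degree at most $d-1$ in $x$.

**Theorem 1.1** *There is an algorithm* `Lift` *that, given a weak agnostic learner for a family $C$ over product distributions, is a weak agnostic learner for $C^+$ over product distributions. Both learners use membership queries. If the target has correlation $\theta$ with a function in $C^+_n$, then* `Lift` *finds a hypothesis with correlation $\theta^2/2$. It invokes the given learner with correlation threshold $\tau=\theta^2/(24kn)$. The number of invocations is polynomial in $1/\tau$ and $1/\gamma$, where $\gamma$ is the correlation that this learner guarantees at threshold $\tau$.*

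We apply the theorem $d$ times, starting from the constants, and then boost once more. A *degree-$d$ PTF* is the sign of a real polynomial of degree at most $d$. No bound is placed on the coefficients.

**Theorem 1.2** *Degree-$d$ PTFs are agnostically learnable with membership queries, to excess error $\epsilon$, over every product distribution on $\mathbb R^n$ in time $(dn/\epsilon)^{O(d2^d)}$.*

This covers the uniform distribution on the Boolean cube and the Gaussian distribution. The learner needs only samples from the distribution. Over finite alphabets the same algorithm agnostically learns, in polynomial time, arbitrary functions of a constant number of constant-degree PTFs, and symmetric functions of polynomially many conjunctions of constant width (Section 3.1).

As in [10], agnostic learning of a class leads to PAC learning of majorities over the class.

**Theorem 1.3** *Functions $\mathrm{sign}(f_1+\dots+f_s)$, where each $f_t$ is a degree-$d$ PTF, are PAC learnable with membership queries over every product distribution on $\mathbb R^n$ in time $(dns/\epsilon)^{O(d2^d)}$. In particular, so are intersections of $s$ degree-$d$ PTFs.*

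The iterated lifts of the constants also contain the dual functions of the Gowers norms. This gives our last result.

**Theorem 1.4** *Let $G$ be a finite abelian group, given as a product of cyclic groups. Given query access to $f:G\to[-1,1]$ with $\|f\|_{U^{d+1}}\ge\epsilon$, one can find in time $(2\log|G|/\epsilon)^{O(4^d)}$ a circuit $g:G\to[-1,1]$ with $\mathbf E[fg]\ge\epsilon^{2^{d+2}}/32$.*

All of our hypotheses are ordinary circuits, which make no queries when evaluated. They need not belong to the class being learned. In particular, Theorem 1.4 does not produce a polynomial phase or a nilsequence.

### 1.2 Techniques

We free the variables one at a time. At stage $i$ we fix the last $n-i$ variables in $m$ random ways and fit a circuit to each of the resulting restrictions of the target. The fitting uses the clipped gradient step of Feldman's `A2boost`. Each weak hypothesis is multiplied by a circuit from stage $i-1$ or stage $i$ before it is added. Condition (1) makes such products useful: two restrictions of a degree-$d$ phase differ by a phase of degree $d-1$, which the given learner can handle.

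The difficulty is that there are $n$ stages. The target is only weakly correlated with the unknown phase, and the weak hypotheses may be arbitrary circuits. An analysis that loses a constant factor per stage would give an exponential algorithm.

We avoid this loss with a potential that the algorithm never computes. Multiply each fitted circuit by the matching restriction of the unknown $\omega$, and average the results to get a vector-valued function $L_i$. Doing the same with the true restrictions approximates a martingale $M_i$. The stopping condition of boosting says that $M_i-L_i$ is almost orthogonal to both $L_i$ and $L_{i-1}$. It follows that $\|L_i\|^2$ drops by at most a small additive amount per stage.

Each stage reuses earlier circuits only on prefixes of its own input. The sizes of the circuits therefore add from stage to stage.

### 1.3 Related Work

Polynomial regression [23] agnostically learns degree-$d$ PTFs over the Gaussian distribution in time $n^{\mathrm{poly}(d/\epsilon)}$ [24]. With queries, Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [8] obtain time $\mathrm{poly}(n)\cdot O(r)^{\mathrm{poly}(d/\epsilon)}$ for PTFs that depend on $r$ directions. They give evidence that proper learners cannot run in time $\mathrm{poly}(n/\epsilon)$, even for halfspaces, and leave the improper case open. Karchmer [25] combines distribution-specific boosting with multiparty communication protocols. He learns much larger classes built from PTFs, in time $2^{n-\Omega(n/d)}$.

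Quadratic Goldreich–Levin algorithms over $\mathbb F_2$ were given in [32, 6]. A polynomial-time one [1] now follows from an algorithmic form of the polynomial Freiman–Ruzsa theorem [17]. A cubic algorithm appears in [26]. Polynomial bounds in the inverse theorem over $\mathbb F_p^n$ are also known for $U^4$ [18]. For all orders, quasipolynomial bounds are known in high characteristic [29] and over the integers [28]. These results find algebraic structure, and ours do not. In exchange we get polynomial bounds in every degree and on every finite abelian group, without using additive combinatorics.

Several ingredients are borrowed. Lemma 3.1 is `A2boost` [10] run on several targets at once. Its conclusion is a form of the regularity lemma of Trevisan, Tulsiani and Vadhan [31], with tests that depend on the hypothesis, as in multicalibration [20]. Freeing one variable at a time goes back to [13, 27]. It is also used to learn matrix product states [7], including agnostically and improperly [2, Theorem B.2]. Our case $d=1$ is a relative of those algorithms, and our contribution is the step that raises the degree. The Fourier expansion of a threshold is standard (see [15]). The discretization in Theorem 3.7 follows the downsampling method of Harms and Yoshida [19]. The error bound in Theorem 3.8 follows [11].

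## 2 Preliminaries

For a distribution $D$ we write $\langle\phi,\psi\rangle=\mathbf E_D[\phi(x)\psi(x)]$ and $\|\phi\|^2=\langle\phi,\phi\rangle$. For vector-valued functions the product inside the expectation is the dot product. The distribution is always a product $D=D_1\times\dots\times D_n$. A function on $\Sigma^i$ is also regarded as a function on $\Sigma^n$ that ignores the last $n-i$ variables. We set $\mathrm{sign}(0)=1$, and let $P_1(a)$ be the point of $[-1,1]$ closest to $a$.

A function $q:\Sigma^n\to\mathbb R$ has *degree* at most $d$ if it is a sum of functions that each depend on at most $d$ coordinates.

### 2.1 Agnostic Learning with Queries

Following [10], we describe a learning problem by a pair $A=(D,\phi)$, where $\phi(x)\in[-1,1]$ is the expected label of $x$. The learner can draw samples from $D$. It can also query any point $x$ and receive an independent label in $\{-1,1\}$ with mean $\phi(x)$. This includes the case of a fixed, adversarially corrupted Boolean function.

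The error of a Boolean function $h$ is $\Delta(A,h)=(1-\langle\phi,h\rangle)/2$. An agnostic learner for a Boolean class outputs $h$ with $\Delta(A,h)\le\Delta(A,f)+\epsilon$ for every $f$ in the class. We assume $\epsilon\le1/2$. Algorithms succeed with probability at least $2/3$ unless stated otherwise. This can be amplified by repeating and testing.

A *hypothesis* is a function into $[-1,1]$ whose values are dyadic rationals computed by a Boolean circuit. If $p$ and $u$ are hypotheses, then one query to $\phi$ simulates a query to $(\phi-p)u/2$: on receiving the label $y$, we toss a $\pm1$ coin with mean $(y-p(x))u(x)/2$.

**Definition 2.1** *A weak agnostic learner for a family $C$ with gain $\gamma(\cdot)$ receives $n$, a threshold $\theta\in(0,1]$, and access to $(D,\phi)$ for a product distribution $D$ on $\Sigma^n$. It always outputs a hypothesis $g$ within its time bound. If $\langle\phi,c\rangle\ge\theta$ for some $c\in C_n$, then $\langle\phi,g\rangle\ge\gamma(\theta)$ with probability at least $2/3$.*

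This is the $(\theta/2,\gamma/2)$-weak agnostic learner of [10], stated in terms of correlation and allowing real values.

## 3 Lifting a Weak Learner

We first put boosting in the form that we need. It fits several targets at once, and the hypotheses may themselves be used as multipliers. The multiplier $\mathrm{sign}(p_j)$ plays the role of the balancing step in [10].

**Lemma 3.1** *Let $\mathcal A$ be a weak agnostic learner for a family $C$ with gain $\gamma$ at threshold $\tau$. Suppose we have query access to $\psi_1,\dots,\psi_m:\Sigma^i\to[-1,1]$ and a set $U$ of hypotheses on $\Sigma^i$. With probability at least $1-\delta$ we can find hypotheses $p_1,\dots,p_m$ on $\Sigma^i$ such that*

$$|\langle\psi_j-p_j,\,uc\rangle|\le2\tau \tag{2}$$

*for all $j$, all $c\in C_i$, and all $u\in U\cup\{p_l,\mathrm{sign}(p_l):l\le m\}$.*

*The numbers of invocations of $\mathcal A$ and of further queries are polynomial in $m$, $|U|$, $1/\gamma$ and $\log(1/\delta)$. One circuit computes all the $p_j$. It is obtained from a circuit for $U$ by adding $O(m/\gamma^2)$ outputs of $\mathcal A$ and $O(m/\gamma^2)$ arithmetic operations.*

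**Proof:** Decreasing $\gamma$ by a factor of at most two, we may assume that it is a power of two. We start with all $p_j\equiv0$ and work in passes.

In a pass, for every $j$ and every current multiplier $u$, we run $\mathcal A$ on $(\psi_j-p_j)u/2$ with threshold $\tau$. We repeat each run $O(\log(m/(\gamma\delta)))$ times. For each output $g$ we estimate $\langle\psi_j-p_j,ug\rangle$ to within $\gamma/2$. If every estimate is below $3\gamma/2$, we stop. Otherwise we choose one triple $(j,u,g)$ whose estimate is at least $3\gamma/2$. We replace $p_j$ by $P_1(p_j+\gamma ug)$, rounded toward zero to a multiple of $\gamma^2/8$, and begin a new pass.

Suppose that all estimates are accurate. Then the chosen triple has $\langle\psi_j-p_j,ug\rangle\ge\gamma$, so

$$\|\psi_j-p_j-\gamma ug\|^2\le\|\psi_j-p_j\|^2-\gamma^2 .$$

Applying $P_1$ cannot increase the distance to $\psi_j$. Rounding increases the squared distance by at most $4\cdot\gamma^2/8$. Thus each update lowers $\sum_j\|\psi_j-p_j\|^2$ by at least $\gamma^2/2$, and there are at most $2m/\gamma^2$ updates. We halt if this number is ever exceeded.

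Now suppose that (2) fails at the start of a pass. Since $C$ is closed under negation, some $(\psi_j-p_j)u/2$ has correlation at least $\tau$ with a function in $C_i$. With high probability one of the runs on it returns $g$ with $\langle\psi_j-p_j,ug\rangle\ge2\gamma$. Its estimate is at least $3\gamma/2$, so the algorithm does not stop in this pass. A union bound over the passes and the estimates completes the proof. □

The next lemma allows us to iterate the lift.

**Lemma 3.2** *If $C$ is a family, then so is $C^+$. If $C$ is closed under products, then so is $C^+$.*

**Proof:** Taking $\omega\equiv1$ and $v\in[-1,1]$ gives the constants. Replacing $v$ by $-v$ gives negation. To append an irrelevant variable, let $\omega$ ignore it. The functions in (1) for $i\le n$ do not change. The function for $i=n+1$ is the one for $i=n$ with an irrelevant variable appended. For products, use $\omega\otimes\omega'$ and $v\otimes v'$. The functions in (1) are then multiplied. □

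**Theorem 3.3 (Restated from 1.1)** *Given a weak agnostic learner $\mathcal A$ for a family $C$ with gain $\gamma(\cdot)$, the algorithm* `Lift` *is a weak agnostic learner for $C^+$ with gain $\theta^2/2$. It invokes $\mathcal A$ on at most $n$ variables with threshold $\tau=\theta^2/(24kn)$. The numbers of invocations, further queries and updates are polynomial in $1/\tau$ and $1/\gamma(\tau)$.*

**Proof:** We may assume $n\ge1$. Let $m$ be the least power of two with $m\ge10(n+1)/\tau^2$. The algorithm is as follows.

1. For $0\le i\le n$ and $j\le m$, draw independent suffixes $z_{i,j}\sim D_{i+1}\times\dots\times D_n$. Define $\phi_{i,j}(x)=\phi(x,z_{i,j})$ for $x\in\Sigma^i$. The suffixes $z_{n,j}$ are empty, so $\phi_{n,j}=\phi$.
2. Estimate each number $\phi_{0,j}$ to within $\tau$ by a constant $p_{0,j}\in[-1,1]$.
3. For $i=1,\dots,n$, obtain $p_{i,1},\dots,p_{i,m}$ by applying Lemma 3.1 to $\phi_{i,1},\dots,\phi_{i,m}$ with $\delta=1/(10n)$ and
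$$U_i=\{\,p_{i-1,l}(x_1,\dots,x_{i-1})\cdot\mathbf 1[x_i=b]\ :\ l\le m,\ b\in\Sigma\,\}.$$
4. Output $g=\frac1m\sum_jp_{n,j}$.

The bounds on the resources follow from Lemma 3.1. We assume that steps 2 and 3 succeed, which happens with probability at least $0.8$.

Suppose that $\langle\phi,c\rangle\ge\theta$, where $c=v\cdot\omega$ and $\omega$ satisfies (1). Write $\omega_{i,j}(x)=\omega(x,z_{i,j})$. We define three vector-valued functions on $\Sigma^i$:

$$M_i(x)=\mathbf E_z[\phi(x,z)\,\omega(x,z)],\qquad \widehat M_i=\frac1m\sum_j\phi_{i,j}\,\omega_{i,j},\qquad L_i=\frac1m\sum_jp_{i,j}\,\omega_{i,j}.$$

Here $z\sim D_{i+1}\times\dots\times D_n$. All three take values in the unit ball.

For each $x$, the vector $\widehat M_i(x)$ is an average of $m$ independent vectors of norm at most one with mean $M_i(x)$. So the expectation of $\|\widehat M_i-M_i\|^2$ over step 1 is at most $1/m$. By Markov's inequality and a union bound, with probability at least $0.9$,

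$$\|\widehat M_i-M_i\|\le\tau\quad\text{for all }0\le i\le n. \tag{3}$$

This event does not involve the hypotheses. We assume it as well.

We claim that the stopping condition (2) gives two orthogonality relations:

$$|\langle M_i-L_i,\,L_i\rangle|\le3\tau\qquad(0\le i\le n), \tag{4}$$

$$|\langle M_i-L_i,\,L_{i-1}\rangle|\le(2k+1)\tau\qquad(1\le i\le n). \tag{5}$$

For $i=0$, step 2 and (3) give $\|M_0-L_0\|\le2\tau$, which implies (4). For $i\ge1$ we expand

$$\langle\widehat M_i-L_i,L_i\rangle=\frac1{m^2}\sum_{j,l}\big\langle\phi_{i,j}-p_{i,j},\ p_{i,l}\,(\omega_{i,j}\cdot\omega_{i,l})\big\rangle .$$

By (1), the function $\omega_{i,j}\cdot\omega_{i,l}$ is in $C_i$. By (2), each term is at most $2\tau$ in absolute value. Together with (3) this proves (4).

To prove (5), define for $b\in\Sigma$ and $y\in\Sigma^{i-1}$

$$c_{j,l,b}(y)=\omega(y,b,z_{i,j})\cdot\omega(y,z_{i-1,l}).$$

Both $(b,z_{i,j})$ and $z_{i-1,l}$ are suffixes of length $n-i+1$. So $c_{j,l,b}\in C_{i-1}$ by (1), and it lies in $C_i$ after an irrelevant variable is appended. Splitting according to the value of $x_i$,

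$$\langle\widehat M_i-L_i,L_{i-1}\rangle=\frac1{m^2}\sum_{j,l}\sum_{b\in\Sigma}\big\langle\phi_{i,j}-p_{i,j},\ p_{i-1,l}\,\mathbf 1[x_i=b]\,c_{j,l,b}\big\rangle .$$

By (2) and the choice of $U_i$, this is at most $2k\tau$ in absolute value. Together with (3) this proves (5).

We now show that $\|L_i\|$ hardly decreases. Since $D$ is a product distribution, averaging $M_i$ over $x_i$ gives $M_{i-1}$. The function $L_{i-1}$ does not depend on $x_i$, so $\langle M_i,L_{i-1}\rangle=\langle M_{i-1},L_{i-1}\rangle$. Applying (5), and then (4) at stage $i-1$,

$$\langle L_i,L_{i-1}\rangle\ \ge\ \langle M_{i-1},L_{i-1}\rangle-(2k+1)\tau\ \ge\ \|L_{i-1}\|^2-(2k+4)\tau .$$

Using $\|L_i-L_{i-1}\|^2\ge0$ and $k\ge2$, we get

$$\|L_i\|^2\ \ge\ 2\langle L_i,L_{i-1}\rangle-\|L_{i-1}\|^2\ \ge\ \|L_{i-1}\|^2-8k\tau . \tag{6}$$

At the first stage, $\|M_0\|\ge v\cdot M_0=\langle\phi,c\rangle\ge\theta$. Hence $\|L_0\|^2\ge(\theta-2\tau)^2\ge\theta^2-4\tau$. At the last stage $L_n=g\,\omega$, so (6) gives

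$$\|g\|^2\ge\|L_n\|^2\ge\theta^2-(8kn+4)\tau .$$

Finally, apply (2) at stage $n$ with $u=p_{n,l}$ and the constant function $1$, and average over $j$ and $l$. This gives $|\langle\phi-g,g\rangle|\le2\tau$. Therefore

$$\langle\phi,g\rangle\ge\theta^2-(8kn+6)\tau\ge\theta^2-12kn\tau=\theta^2/2 .$$

The probability of success is at least $0.7$. □

Let $K^0$ be the family of constants in $[-1,1]$, and let $K^d=(K^{d-1})^+$. By Lemma 3.2, each $K^d$ is a family and is closed under products.

**Theorem 3.4** *The family $K^d$ has a weak agnostic learner with gain $\theta^2/2$ and running time $(kn/\theta)^{O(2^d)}$.*

**Proof:** For $K^0$, estimate $\mathbf E[\phi]$ to within $\theta/2$ and output the sign of the estimate. For $K^d$, apply `Lift` to the learner for $K^{d-1}$. It remains to bound the time.

Let $B_d=24kn/\theta$ and $B_{e-1}=B_e^2$. By induction, every invocation of the learner for $K^e$ has at most $n$ variables and threshold at least $24kn/B_e$. By Theorem 3.3, it makes at most $B_e^a$ recursive calls, queries of its own and updates, for an absolute constant $a$. Since $\prod_{e=0}^dB_e\le B_d^{2^{d+1}}$, the whole recursion contains $N=(kn/\theta)^{O(2^d)}$ calls, queries and updates.

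Consider the hypotheses built by one invocation. Each update combines a new weak hypothesis with values that the circuit has already computed. All of these are evaluated on prefixes of the same input, so earlier gates are shared and never copied. Because of the rounding, all values have $O(\log N)$ bits. Hence every circuit in the recursion has size $\mathrm{poly}(N)$.

A query made inside the recursion is answered by one query to $\phi$ and, at each of at most $d$ levels, two circuit evaluations and a coin toss. The total time is therefore $\mathrm{poly}(N)$. □

### 3.1 Applications to Agnostic Learning

For $F:\Sigma^n\to\mathbb R$, let $W_d(F)$ be the infimum of $\sum_t|a_t|$ over finite representations $F=\sum_ta_tc_t$ with $c_t\in K^d_n$. This quantity takes the place of the Fourier $L_1$ norm in [10, Lemma 3.3]. It is subadditive. It is also submultiplicative, because $K^d$ is closed under products.

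**Lemma 3.5** *Let $q:\Sigma^n\to\mathbb R$ have degree at most $d$.*

1. *The function $\cos q$ belongs to $K^d_n$.*
2. *If $q$ is integer-valued and $F:\mathbb Z_N\to[-1,1]$, then $W_d(F(q\bmod N))\le\sum_t|\hat F(t)|\le\sqrt N$.*
3. *$W_d(\mathrm{sign}(q))\le(kn)^{O(d)}$.*

**Proof:** The first claim is trivial for $d=0$. For $d\ge1$, take $\omega=(\cos q,\sin q)$ and $v=(1,0)$. The function in (1) is $\cos(q(x,z)-q(x,z'))$. Terms of $q$ that involve no suffix variable cancel in the difference. Every other term involves at most $d-1$ variables of $x$. So the function lies in $K^{d-1}_i$ by induction.

For the second claim, write $F(y)=\sum_t\hat F(t)e^{2\pi\mathrm ity/N}$. Taking real parts,

$$F(q)=\sum_t|\hat F(t)|\cos\big(2\pi tq/N+\arg\hat F(t)\big).$$

Now use the first claim, Cauchy–Schwarz and Parseval's identity.

For the third claim, $q$ is a linear combination of the $M\le(kn+1)^d$ indicator functions of assignments to at most $d$ coordinates. Every linear threshold function of $M$ Boolean variables has a representation whose weights and threshold are integers of magnitude $2^{O(M\log M)}$ [30]. So we may assume that $q$ is integer-valued with $|q|<N/2$, where $N$ is even and $\log N=O(M\log M)$.

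Let $F$ be $1$ on $\{0,\dots,N/2-1\}$ and $-1$ on the rest of $\mathbb Z_N$. Then $\mathrm{sign}(q)=F(q\bmod N)$ and $\hat F(0)=0$. For $0<t<N$, summing a geometric series gives

$$|\hat F(t)|\le\frac2{N\sin(\pi t/N)}\le\frac1{\min(t,N-t)} .$$

By the second claim, $W_d(\mathrm{sign}(q))=O(\log N)$. □

**Theorem 3.6** *For $W\ge1$, the Boolean functions $f$ on $\Sigma^n$ with $W_d(f)\le W$ are agnostically learnable with membership queries over every product distribution in time $(knW/\epsilon)^{O(2^d)}$.*

**Proof:** Apply Lemma 3.1 to the learner of Theorem 3.4, with the single target $\phi$, with $U=\{1\}$ and with $\delta=0.1$. We obtain a hypothesis $p$. Let $h=\mathrm{sign}(p)$. By (2) and linearity,

$$|\langle\phi-p,h\rangle|\le2\tau,\qquad|\langle\phi-p,F\rangle|\le2\tau\,W_d(F)\ \text{ for every }F. \tag{7}$$

For every Boolean $f$ with $W_d(f)\le W$ we have $\langle p,h\rangle=\mathbf E|p|\ge\langle p,f\rangle$. Therefore

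$$\langle\phi,h\rangle\ge\langle p,f\rangle-2\tau\ge\langle\phi,f\rangle-2(W+1)\tau .$$

Choosing $\tau=\epsilon/(2W)$ gives $\Delta(A,h)\le\Delta(A,f)+\epsilon$. □

For fixed $d$, this gives polynomial-time agnostic learners over all product distributions on $\{0,1\}^n$ for the following classes.

- Arbitrary functions of $r=O(1)$ degree-$d$ PTFs. Expanding the outer function as a multilinear polynomial gives $W_d\le2^r(2n)^{O(dr)}$.
- Symmetric functions of $s$ conjunctions of width $d$. Here $W_d\le\sqrt{s+1}$.
- Boolean functions of a degree-$d$ polynomial modulo any polynomially bounded $N$, prime or composite. Here $W_d\le\sqrt N$.
- Decision trees with $s$ leaves whose nodes evaluate degree-$d$ polynomials over $\mathbb F_2$. The indicator of a leaf is a product of functions $(1\pm\cos\pi q)/2$, so $W_d\le s$.

We now pass to real inputs. The algorithm only copies and compares real numbers, and we count these operations at unit cost.

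**Theorem 3.7 (Restated from 1.2)** *Degree-$d$ PTFs are agnostically learnable with membership queries over every product distribution $D$ on $\mathbb R^n$ in time $(dn/\epsilon)^{O(d2^d)}$.*

**Proof:** Let $\eta=\epsilon/(2nd)$. For each $i$, draw $t=O(\eta^{-2}\log(2n))$ points from $D_i$. They divide the line into at most $k=2t+1$ *cells*: the points themselves, and the open intervals and rays that remain.

By the Dvoretzky–Kiefer–Wolfowitz inequality [9], an empirical distribution function on $t$ points is uniformly within $\eta/2$ of the true one, except with probability $O(e^{-t\eta^2/2})$. The open cells contain no sample points. So, with probability at least $0.99$, every open cell in every coordinate has mass at most $\eta$.

Name the cells in each coordinate by elements of an alphabet $\Sigma$ of size $k$, and let $\sigma:\mathbb R^n\to\Sigma^n$ map a point to its cells. The image $D'$ of $D$ is a product distribution from which we can sample. Let $\phi'(b)=\mathbf E[\phi(x)\mid\sigma(x)=b]$, with $\phi'(b)=0$ if $b$ has mass zero. Every $h$ on $\Sigma^n$ has the same error on $(D',\phi')$ as $h\circ\sigma$ has on $(D,\phi)$.

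Fix a representative point for each symbol in each coordinate, lying in the cell that the symbol names, if any. For a degree-$d$ PTF $f$, let $f'(b)$ be the value of $f$ at the representatives of $b$. Then $f'$ is the sign of a function of degree at most $d$ on $\Sigma^n$. We claim that

$$\Pr_D[f(x)\ne f'(\sigma(x))]\le nd\eta . \tag{8}$$

To see this, move the coordinates of $x$ to their representatives one at a time. When coordinate $i$ is moved, the current values of the other coordinates are independent of $x_i$. Given these values, the polynomial defining $f$ is either identically zero in $x_i$ or has at most $d$ roots. Its sign can change only if $x_i$ lies in an open cell containing one of these roots. This has probability at most $d\eta$, which proves (8).

We run the algorithm of Theorem 3.6 on $(D',\phi')$, with accuracy $\epsilon/2$ and the bound $W=(kn)^{O(d)}$ from Lemma 3.5. By (8), its output $h$ satisfies $\Delta(A,h\circ\sigma)\le\Delta(A,f)+\epsilon$ for every degree-$d$ PTF $f$.

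It remains to answer queries to $\phi'$. Given $b$, we sample each $x_i$ from $D_i$ conditioned on the cell $b_i$, by rejection, and query $\phi$ at $x$. Let $T$ bound the running time of the algorithm on $\Sigma^n$. Every symbol in one of its queries was taken from the same coordinate of one of its samples from $D'$. With probability at least $0.99$, none of these samples contains a symbol of mass below $1/(100knT)$. In that case all the rejection sampling takes expected time $\mathrm{poly}(k,n,T)$. We stop it after a hundred times this bound. □

### 3.2 Applications to PAC Learning

The same algorithm, run with smaller parameters, learns majorities of PTFs.

**Theorem 3.8 (Restated from 1.3)** *Functions $f=\mathrm{sign}(f_1+\dots+f_s)$, where each $f_t$ is a degree-$d$ PTF, are PAC learnable with membership queries over every product distribution on $\mathbb R^n$ in time $(dns/\epsilon)^{O(d2^d)}$.*

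**Proof:** Discretize as in Theorem 3.7, now with $\eta=\epsilon/(14s^2nd)$. Let $F=1+2\sum_tf'_t$ and $f'=\mathrm{sign}(F)$. Then $f'F\ge1$ and $|F|\le2s+1$. By Lemma 3.5, $W_d(F)\le W$ for some $W=s(kn)^{O(d)}$. By (8), the functions $f$ and $f'\circ\sigma$ differ with probability at most $snd\eta$. Hence $\mathbf E|\phi'-f'|\le2snd\eta$.

Compute $p$ and $h=\mathrm{sign}(p)$ satisfying (7) for the target $\phi'$, with $\tau=\epsilon/(4W)$. Since $|p|\le1$, we have $(f'-p)F=|f'-p|\,f'F\ge|f'-p|$ at every point. Also $|f'-p|\ge1$ wherever $h\ne f'$. Therefore

$$\Pr[h\ne f']\le\langle f'-p,F\rangle=\langle\phi'-p,F\rangle+\langle f'-\phi',F\rangle\le2\tau W+2(2s+1)snd\eta .$$

It follows that $\Pr_D[h\circ\sigma\ne f]\le\epsilon/2+(4s+3)snd\eta\le\epsilon$. □

An intersection of $s$ PTFs has this form after $s-1$ copies of the constant $-1$ are added to the sum.

## 4 Relation to Gowers Norms

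Let $G$ be a finite abelian group with the uniform distribution. For $a\in G^d$ and $S\subseteq[d]$, write $a_S=\sum_{i\in S}a_i$. The *dual function* of $f:G\to[-1,1]$ of order $d$ is

$$\Lambda_df(y)=\mathbf E_{a\in G^d}\prod_{\emptyset\ne S\subseteq[d]}f(y+a_S).$$

The Gowers norm [16] is given by $\|f\|_{U^d}^{2^d}=\langle f,\Lambda_df\rangle$. So a function with large Gowers norm correlates with its dual function. Evaluating the dual function from its definition requires queries to $f$. We remove these queries by learning.

Call a map $\pi:\{0,1\}^n\to G$ *affine* if $\pi(x)=e_0+\sum_ix_ie_i$ for some $e_0,\dots,e_n\in G$.

**Lemma 4.1** *For every $f:G\to[-1,1]$ and every affine $\pi$, the function $(\Lambda_{d+1}f)\circ\pi$ belongs to $K^d_n$.*

**Proof:** We use induction on $d$. The function $\Lambda_1f$ is the constant $\mathbf E[f]$.

Let $d\ge1$. Consider the Euclidean space of real functions on $G^d$, in which the dot product of two functions is the mean of their product. For $y\in G$, define a vector $\Omega(y)$ in the unit ball of this space by

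$$\Omega(y)(a)=\prod_{\emptyset\ne S\subseteq[d]}f(y+a_S).$$

Let $v=\mathbf E_{y'}[f(y')\Omega(y')]$, which is also in the unit ball. The substitution $y'=y+a_{d+1}$ shows that $v\cdot\Omega(y)=\Lambda_{d+1}f(y)$. Moreover, for every $t\in G$,

$$\Omega(y)\cdot\Omega(y+t)=\Lambda_df_t(y),\qquad\text{where }f_t(y)=f(y)f(y+t).$$

Take $\omega=\Omega\circ\pi$, and fix suffixes $z$ and $z'$. The difference $t=\pi(x,z')-\pi(x,z)$ does not depend on $x$. So the function in (1) is $\Lambda_df_t$ composed with the affine map $x\mapsto\pi(x,z)$. It lies in $K^{d-1}_i$ by induction. □

**Theorem 4.2 (Restated from 1.4)** *Let $G=\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_r}$ with all $N_j\ge2$. Given query access to $f:G\to[-1,1]$ with $\|f\|_{U^{d+1}}\ge\epsilon$, one can find in time $(2\log|G|/\epsilon)^{O(4^d)}$ a hypothesis whose correlation with $f$ is at least $\epsilon^{2^{d+2}}/32$.*

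**Proof:** Let $\rho=\epsilon^{2^{d+1}}$, $b=\lceil\log_2(2|G|)\rceil$ and $n=rb=O(\log^2|G|)$. Identify $\{0,1\}^n$ with the integer box $[0,2^b)^r$ by binary expansion. Let $\pi$ reduce the $j$-th coordinate modulo $N_j$. This map is affine.

The box $B=\prod_j[0,N_j\lfloor2^b/N_j\rfloor)$ has density $\beta\ge1-\sum_jN_j/2^b\ge1/2$. It is a disjoint union of translates $T$ of $\prod_j[0,N_j)$, and $\pi$ maps each of them bijectively onto $G$.

Let $\phi=\mathbf 1_B\cdot(f\circ\pi)$. Under the uniform distribution on $\{0,1\}^n$,

$$\langle\phi,(\Lambda_{d+1}f)\circ\pi\rangle=\beta\,\|f\|_{U^{d+1}}^{2^{d+1}}\ge\rho/2 .$$

By Lemma 4.1 and Theorem 3.4, in time $(2n/\rho)^{O(2^d)}$ we find a hypothesis $g$ with $\langle\phi,g\rangle\ge\rho^2/8$.

Each translate $T$ gives a hypothesis $g_T=g\circ(\pi|_T)^{-1}$ on $G$. The average of $\langle f,g_T\rangle$ over $T$ is $\langle\phi,g\rangle/\beta\ge\rho^2/8$. So at least a $\rho^2/16$ fraction of the translates have $\langle f,g_T\rangle\ge\rho^2/16$.

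We sample $O(\rho^{-2})$ translates and estimate each correlation to within $\rho^2/64$. We repeat the whole procedure a constant number of times and keep the hypothesis with the largest estimate. With probability at least $2/3$, its correlation with $f$ is at least $\rho^2/32$. □

In particular, the existence of such a circuit has a consequence that involves no learning. Suppose that a sequence of bounded functions has negligible correlation with all circuits of size polynomial in $\log|G|$. Then its Gowers norms of every fixed order are negligible.

## 5 Conclusions

With membership queries and a product distribution, boosting by relabeling can enlarge the class being learned as well as improve the accuracy. Starting from the estimation of a mean, repeated use of one clipped gradient step learns PTFs of every constant degree in polynomial time.

We have not optimized the exponents. Their exponential dependence on $d$ arises because each lift squares the threshold, and it may be hard to remove. Every $\mathrm{ACC}^0$ function is a symmetric function of quasipolynomially many conjunctions of polylogarithmic width [4]. An exponent polynomial in $d$ in Theorem 3.6 would therefore learn $\mathrm{ACC}^0$ in quasipolynomial time (compare [25, 5]). Some assumption on the distribution is also needed for queries to help, since they add no power in distribution-independent agnostic learning [12].

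We leave two questions open. The first is whether polynomial time is possible for all functions that have $(d+1)$-party number-on-forehead protocols [3] of logarithmic cost under every partition of the variables. The second is whether the circuit in Theorem 1.4 can be converted into an algebraic object with only a polynomial loss on every finite abelian group.
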